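# The minimax risk with within group structure, for every design

Claude

*Autonomous unpublished manuscript*

**Abstract:** We consider the linear model with Gaussian noise and many large groups of variables, where the coefficients of each group lie in a given ellipsoid. For every fixed design, we determine the minimax prediction risk up to the factor 108. The answer is a joint version of van de Geer's hidden truncation level. It is the value of a semidefinite program, and a linear estimator attains it. In particular, the constant-factor optimality of linear estimators on quadratically convex sets extends to prediction with an arbitrary design. Not knowing which $s$ of the $p$ groups are active costs at most a constant factor and a term of order $s\log(ep/s)/n$. For orthonormal groups and large enough $n$, we also find the rate under the least favorable design, for all monotone weights.

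*AMS subject classifications:* Primary 62C20, 62G08; secondary 62J07.
*Keywords and phrases:* additive model, group Lasso, minimax risk, random walk.

## 1. Introduction

Consider the regression model

$$\mathbf Y=\mathbf X\beta^0+\epsilon=\sum_{j=1}^p\mathbf X_j\beta_j^0+\epsilon ,$$

with fixed $(n\times T)$-matrices $\mathbf X_j$ and with $\epsilon\sim\mathcal N(0,I)$. The structure within the groups is given by weights $0<w_1\le\dots\le w_T$, and we write $W:=\mathrm{diag}(w_1,\dots,w_T)$. For $r\in[0,\infty)^p$, let

$$\mathcal B(r):=\{\beta:\ \|W\beta_j\|_2^2\le r_j,\ j=1,\dots,p\}.$$

We write $\mathcal B(S)$ when $r$ is the indicator of an index set $S$, and put $\mathcal B_s:=\bigcup_{|S|\le s}\mathcal B(S)$. Our subject is the minimax prediction risk

$$\mathcal M(\mathcal B):=\inf_{\hat f}\sup_{\beta^0\in\mathcal B}\mathbb E\|\hat f-\mathbf X\beta^0\|_2^2/n .$$

Call the design *normalized* if $\mathbf X_j^\top\mathbf X_j/n=I$ for all $j$. For such designs, van de Geer [17], building on Meier et al. [10], analyzed the minimizer of

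$$\|\mathbf Y-\mathbf X\beta\|_2^2/n+\lambda\sum_j\|\beta_j\|_2+\lambda\mu\sum_j\|W\beta_j\|_2 .\tag{1.1}$$

On $\mathcal B_s$, its prediction error is at most of order $sT_0/(n\phi^2)$, apart from a logarithm. Here $\phi$ is a compatibility constant, and the *hidden truncation level* $T_0$ is the smallest positive integer $t$ with $t^2\ge n\sum_{u>t}w_u^{-2}$. The aim of such a bound is to compete with an oracle that knows the active groups. This raises the question of what the risk of that oracle is.

Later oracle inequalities include those of Koltchinskii and Yuan [7], Raskutti et al. [13], Tan and Zhang [15], and Yao and Zhang [19]. They add up complexities of the separate groups. The matching lower bounds in [13] are for independent co-variables and kernels with regular entropy. Ferrere et al. [4] treat Sobolev-type classes with dependent co-variables. Even for one ellipsoid, matching a complexity like $T_0$ with the minimax risk requires regularity (Wei et al. [18]).

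For an arbitrary design, $\mathbf X\mathcal B(r)$ is an arbitrary Minkowski sum of ellipsoids. Neykov [11] characterizes the minimax rate of a convex set by its local entropy, which then has to be evaluated. Donoho et al. [3] showed that linear estimators are minimax up to a constant on orthosymmetric quadratically convex sets, for orthogonal design. For general design, Juditsky and Nemirovski [6] proved this up to a logarithmic factor, for a wider class of sets and losses. Javanmard and Zhang [5] obtained a related result for polytopes, also with a logarithm.

We define an explicit quantity $D(r)$ and prove that

$$\frac{D(r)}{108\,n}\le\mathcal M(\mathcal B(r))\le\frac{D(r)}{n}$$

for all $n$, $p$, $T$, all designs, all weights and all $r$ (Theorem 5.1). This is a property of the prediction loss: for estimating $\beta^0$ itself, linear estimators can lose a factor of order $\log p$. The Gaussian priors of [6] do not distinguish between the two losses. We therefore build the prior by a random walk that is guided by semidefinite programs and freezes groups at the boundary. This device comes from discrepancy theory (Bansal [1], Lovett and Meka [9]). The main new step is to show that freezing does not use up $D(r)$.

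Section 2 defines $D(r)$. Sections 3 and 4 contain the estimators and the prior. The main theorem is in Section 5, together with a version for random design. Section 6 deals with an unknown active set, and Section 7 with the least favorable normalized design. Section 8 gives examples. The proofs are collected in Section 9.

## 2. The amount of joint structure

Let

$$Z_j:=\mathbf X_jW^{-1},\qquad Z:=(Z_1,\dots,Z_p),\qquad K_j:=Z_jZ_j^\top .$$

Normalization is assumed only where we say so. With $T=n$, the $K_j$ can thus be any positive semidefinite matrices. This covers additive regression over arbitrary reproducing kernel Hilbert spaces, at arbitrary design points.

For a positive semidefinite matrix $K$ with eigenvalues $\kappa_1\ge\kappa_2\ge\cdots$, put

$$H(K):=\sum_{i:\ \kappa_i>1}(1-1/\kappa_i).$$

This is a soft count of the eigenvalues above 1. It is continuous and non-decreasing in $K$. For $\gamma\in(0,\infty)^p$, let $K(\gamma):=\sum_jK_j/\gamma_j$.

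**Definition.** *The* joint truncation level *is*

$$D(r):=\inf_{\gamma\in(0,\infty)^p}\Big\{\sum_{j=1}^pr_j\gamma_j+H(K(\gamma))\Big\}.$$

Groups with $r_j=0$ can be left out, by letting $\gamma_j\to\infty$. We write $D(S)$ when $r$ is the indicator of $S$.

**Two extreme cases.** If the groups are mutually orthogonal, then $D(S)=\sum_{j\in S}D(\{j\})$. If they are identical, then $D(S)$ is the level of a single group with $r=|S|^2$.

To compare with $T_0$, set $a_u:=n/w_u^2$ for $u\le T$, and $a_u:=0$ for $u>T$. For an integer $s\ge1$, define

$$\tau(s):=\min\Big\{t\in\{1,2,\dots\}:\ t^2\ge\sum_{t<u\le(s+1)t}a_u\Big\}.$$

This is the hidden truncation level with the tail sum restricted to a window. We have $\tau(1)\le\tau(2)\le\dots\le T_0$, and $\tau(s)=T_0$ as soon as $(s+1)\tau(s)\ge T$. Because $a_u$ is non-increasing, $t=\tau(s)$ satisfies

$$\sum_{t<u\le(s+1)t}a_u\le t^2,\qquad a_{2t}\le t,\qquad a_{(s+1)t}\le t/s .\tag{2.1}$$

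**Lemma 2.1.** *For a normalized design and $|S|\le s$, we have $D(S)\le4s\tau(s)$.*

## 3. Handling the noise

Each $\gamma$ gives an ellipsoid containing $\mathbf X\mathcal B(r)$, to which one can apply the filter of Pinsker [12]. Write $K(\gamma)=\sum_i\kappa_iu_iu_i^\top$ with orthonormal $u_i$, and define

$$A_\gamma:=\sum_{\kappa_i>1}(1-\kappa_i^{-1/2})u_iu_i^\top,\qquad P_\gamma:=\sum_{\kappa_i>2}u_iu_i^\top .$$

**Lemma 3.1.** *For all $\beta^0\in\mathcal B(r)$,*

$$\mathbb E\|A_\gamma\mathbf Y-\mathbf X\beta^0\|_2^2\le\sum_jr_j\gamma_j+H(K(\gamma)).$$

*Moreover, $\|(I-P_\gamma)\mathbf X\beta^0\|_2^2\le2\sum_jr_j\gamma_j$ and $\mathrm{rank}(P_\gamma)\le2H(K(\gamma))$.*

For the lower bound, call a random vector $\theta$ *sub-Gaussian* if

$$\mathbb E\exp[v^\top\theta]\le\exp[\|v\|_2^2/2]\quad\text{for all }v .$$

The noise hides a fixed fraction of such a vector. The proof of this uses the Donsker–Varadhan inequality, in the manner of Russo and Zou [14].

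**Lemma 3.2.** *Let $\{\mathbb P_f\}$ be an experiment with $\mathrm{KL}(\mathbb P_f\|\mathbb P_0)\le\|f\|_2^2/2$. Let $\theta$ be sub-Gaussian with finitely many values, and draw the data from $\mathbb P_f$ with $f=\theta/\sqrt2$. Then every estimator satisfies*

$$\mathbb E\|\hat f-f\|_2^2\ge\mathbb E\|\theta\|_2^2/4 .$$

## 4. Comparing quadratic forms

For a $(pT\times pT)$-matrix $Q$, let $Q_{jj}$ be the diagonal block of group $j$.

**Lemma 4.1.** *The function $\gamma\mapsto H(K(\gamma))$ is convex, and*

$$D(r)=\max\big\{\mathrm{tr}(ZQZ^\top):\ Q\succeq0,\ \ ZQZ^\top\preceq I,\ \ \mathrm{tr}(Q_{jj})\le r_j\ \text{for all }j\big\}.\tag{4.1}$$

Suppose $b$ is centered Gaussian with an optimal covariance $Q$. Then $Zb$ is sub-Gaussian and $\mathbb E\|Zb\|_2^2=D(r)$. However, the constraints $\|b_j\|_2^2\le r_j$ hold only on average. Shrinking $b$ until all of them hold can cost a factor $\log p$. Clipping the groups separately can destroy the cancellations that keep $Zb$ small.

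Instead, we move in small steps, and solve (4.1) again for the remaining groups whenever one reaches the boundary. Each group remains with substantial probability, but we have no control over the dependence between these events. The next lemma needs none. Let $r_J$ equal $r$ on $J$ and zero elsewhere.

**Lemma 4.2.** *Let $J$ be a random index set with $\mathbb P(j\in J)\ge q>0$ for all $j$. Then*

$$\mathbb E\,D(r_J)\ge q^2D(r)/9 .$$

**Lemma 4.3.** *There is a random $\beta$, with finitely many values, all in $\mathcal B(r)$, such that $\theta:=\sqrt2\,\mathbf X\beta$ is sub-Gaussian and*

$$\mathbb E\|\theta\|_2^2\ge D(r)/27 .$$

## 5. The minimax risk

We allow a joint constraint on the radii. For a non-empty compact convex set $\mathcal C\subset[0,\infty)^p$, let

$$\mathcal B(\mathcal C):=\bigcup_{r\in\mathcal C}\mathcal B(r),\qquad D(\mathcal C):=\sup_{r\in\mathcal C}D(r).$$

The basic case is $\mathcal C=\{r\}$.

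**Theorem 5.1.** *For every design, all weights and every such $\mathcal C$,*

$$\frac{D(\mathcal C)}{108\,n}\le\mathcal M(\mathcal B(\mathcal C))\le\frac{D(\mathcal C)}{n}.$$

*The infimum over $\gamma$ of the maximal risk is at most $D(\mathcal C)/n$ for the linear estimators $A_\gamma\mathbf Y$, and at most $2D(\mathcal C)/n$ for the projection estimators $P_\gamma\mathbf Y$.*

So truncation is always minimax up to a universal constant, provided it is done in the eigenbasis of a suitably weighted sum of the kernels.

For $T=1$, the sets $\mathcal B(\mathcal C)$ are the compact, solid, orthosymmetric, quadratically convex sets of [3]. They include all boxes and all $\ell_q$-balls with $q\ge2$. On these sets, linear prediction is within a factor 108 of minimax for every design matrix.

The choice of the loss is essential.

**Lemma 5.2.** *For every integer $k\ge1$, there is a design with $T=1$ and $p\le k10^k$ with the following property. Over $\beta^0\in[-1,1]^p$ and with loss $\|\hat\beta-\beta^0\|_2^2$, the minimax risk is at most $17p/k$, while each linear estimator has maximal risk at least $2p/\pi$.*

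The prior can also be used for random design. Let the rows of $\mathbf X$ be i.i.d. copies of $x=(x_1,\dots,x_p)$, independent of $\epsilon$, with finite $\Sigma:=\mathbb Exx^\top$. Define $D_\Sigma$ as $D$, with $\sqrt n\,\Sigma^{1/2}$ in the place of $\mathbf X$. Let $\mathcal M_\Sigma$ be the minimax risk for the loss $\|\Sigma^{1/2}(\hat\beta-\beta^0)\|_2^2$, where estimators may depend on the distribution of $x$.

**Theorem 5.3.** *For every such distribution, $\mathcal M_\Sigma(\mathcal B(S))\ge D_\Sigma(S)/(108n)$. If $n\ge2$ and $\|W^{-1}x_j\|_2\le L$ almost surely for all $j\in S$, then*

$$\mathcal M_\Sigma(\mathcal B(S))\le\frac{8D_\Sigma(S)+34L^2|S|^2\log n}{n}.$$

For bounded kernels, this determines the rate under arbitrary dependence between the co-variables, whenever $D_\Sigma(S)\ge L^2|S|^2\log n$.

## 6. Sparsity oracle inequalities

We can now compare an estimator with the minimax risk of the oracle itself.

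**Theorem 6.1.** *For every design and all weights, there is one estimator $\hat f$ such that for all $S\ne\emptyset$ and all $\beta^0\in\mathcal B(S)$,*

$$\mathbb E\|\hat f-\mathbf X\beta^0\|_2^2/n\le\frac{2D(S)+9|S|\log(ep/|S|)}{n}\le216\,\mathcal M(\mathcal B(S))+\frac{9|S|\log(ep/|S|)}{n}.$$

In particular, $\mathcal M(\mathcal B_s)$ is of exact order $\max_{|S|=s}D(S)/n$ whenever this maximum is at least $s\log(ep/s)$.

This estimator averages over all index sets, and we make no claim about its computation. For a convex procedure, we return to (1.1). As in [17], the *compatibility condition* holds for $S$, with constant $\phi(S)\in(0,1]$, if

$$\Big(\sum_{j\in S}\|\beta_j\|_2\Big)^2\le\frac{|S|\,\|\mathbf X\beta\|_2^2}{n\,\phi^2(S)}$$

for all $\beta$ satisfying

$$\sum_{j\notin S}\|\beta_j\|_2+\mu\sum_j\|W\beta_j\|_2\le3\sum_{j\in S}\|\beta_j\|_2 .\tag{6.1}$$

The next result uses the argument of [17], after discarding the variables beyond the window. It requires a known upper bound $s$ on the number of active groups.

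**Theorem 6.2.** *Let the design be normalized. Take $x>0$ and*

$$t=\tau(s),\qquad\lambda=8\,\frac{\sqrt{2t}+\sqrt{2x+2\log(2p)}}{\sqrt n},\qquad\mu=30\sqrt{t/n}.$$

*Let $\hat\beta$ minimize (1.1) subject to $\beta_{j,u}=0$ for $u>(s+1)t$. Suppose that $\beta^0\in\mathcal B(S)$, where $1\le|S|\le s$ and the compatibility condition holds for $S$. Then with probability at least $1-e^{-x}$,*

$$\|\mathbf X(\hat\beta-\beta^0)\|_2^2/n\le14\lambda^2s/\phi^2(S).$$

## 7. The least favorable design

**Theorem 7.1.** *There is a universal constant $C$ such that the following holds. Let $1\le s\le p$, and suppose that*

$$T\le n,\qquad w_1^2\log(ep)\le n,\qquad Cs(\tau(s)+\log p)\le n .$$

*Then, with the supremum taken over normalized designs,*

$$\frac{s\{\tau(s)+\log(ep/s)\}}{Cn}\le\sup_{\mathbf X}\mathcal M(\mathcal B_s)\le\frac{9s\{\tau(s)+\log(ep/s)\}}{n}.$$

*The lower bound holds for a design that satisfies the compatibility condition, with $\mu=30\sqrt{\tau(s)/n}$ and $\phi(S)=1/3$, for all $1\le|S|\le s$.*

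Under these conditions and for $p\ge\max(s^2,2)$, the rate in Theorem 6.2 is therefore the minimax rate over compatible designs. No regularity of the weights is involved. When $(s+1)\tau(s)\ge T$, the hidden truncation level $T_0$ is the exact order of the estimation cost per group, even if a single group is much easier to estimate.

## 8. Some typical cases

Constants in this section may depend on $m$ or $\alpha$.

**Correlated groups.** Let $w_t=t^m$ and $|S|=s\ge2$, with $(ns^2)^{1/(2m+1)}\le T\le n/s$. Take a normalized design with $\mathbf X_j^\top\mathbf X_k/n=(1-\delta)I$ for $j\ne k$ in $S$, where $1/n\le\delta\le1/2$.

By convexity and symmetry, we may give all $\gamma_j$ a common value $\gamma$. The non-zero eigenvalues of $K(\gamma)$ are then $n\rho/(\gamma t^{2m})$, $t\le T$. Here $\rho=s-(s-1)\delta$ occurs once and $\rho=\delta$ occurs $s-1$ times. Minimizing over $\gamma$, Theorem 5.1 gives

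$$\mathcal M(\mathcal B(S))\asymp n^{-\frac{2m}{2m+1}}\Big\{s^{\frac2{2m+1}}+s\,\delta^{\frac1{2m+1}}\Big\}.$$

For $m>1/2$, this can be smaller than $sT_0/n$ by a power of $n$.

**Least favorable designs.** Let $T=n$, and assume the conditions of Theorem 7.1.

— For $w_t=t^m$ with $m>1/2$, we get $\tau(s)\asymp T_0\asymp n^{1/(2m+1)}$. This is the familiar rate.

— For $w_t=\sqrt t\log^\alpha(et)$ with $\alpha>1/2$, the series $\sum_tw_t^{-2}$ still converges. Now

$$\tau(s)\asymp\frac{\sqrt{n\log(s+1)}}{\log^\alpha n},\qquad T_0\asymp\frac{\sqrt{n\log n}}{\log^\alpha n}.$$

The cost per group grows with $s$, and reaches the order of $T_0$ when $s$ is a power of $n$.

— For $w_t=t^m$ with $0<m<1/2$, we get $s\tau(s)/n\asymp s^{2/(2m+1)}n^{-2m/(2m+1)}$. This exceeds $s$ times the risk of one group by a power of $s$, although the compatibility condition holds.

## 9. Proofs

We write $\Gamma$ for the block diagonal matrix with blocks $\gamma_jI$, so that $K(\gamma)=Z\Gamma^{-1}Z^\top$.

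**Proof of Lemma 2.1.** Take $t=\tau(s)$ and $\gamma_j=2t$ for $j\in S$. The non-zero eigenvalues of $K_j$ are $a_1,\dots,a_T$. Split each $K_j$ according to the ranges $u\le t$, $t<u\le(s+1)t$ and $u>(s+1)t$. This splits $\sum_{j\in S}K_j/\gamma_j$ into three positive semidefinite matrices.

By (2.1), the first has rank at most $st$, the second has trace at most $st/2$, and the third has norm at most $1/2$. The second thus has at most $st$ eigenvalues above $1/2$. By Weyl's inequalities, the sum has at most $2st$ eigenvalues above 1. Hence $D(S)\le2st+2st$. □

**Proof of Lemma 3.1.** Let $b_j:=W\beta^0_j$. Then

$$\mathbf X\beta^0=(Z\Gamma^{-1/2})\Gamma^{1/2}b,\qquad\|\Gamma^{1/2}b\|_2^2\le\sum_jr_j\gamma_j .$$

For a matrix $A=\sum_i\alpha_iu_iu_i^\top$, the squared bias of $A\mathbf Y$ is therefore at most

$$\max_i\{(1-\alpha_i)^2\kappa_i\}\sum_jr_j\gamma_j ,$$

and the variance is $\sum_i\alpha_i^2$. For $A_\gamma$, the maximum is at most 1, and $(1-\kappa^{-1/2})^2\le1-1/\kappa$ when $\kappa>1$. For $P_\gamma$, the maximum is at most 2, and $1\le2(1-1/\kappa)$ when $\kappa>2$. □

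**Proof of Lemma 3.2.** Let $\bar\theta$ be the posterior mean of $\theta$, and let $\Delta$ be the Kullback–Leibler divergence of the posterior from the prior. The Donsker–Varadhan inequality gives, for all $v$,

$$v^\top\bar\theta\le\Delta+\log\mathbb E\exp[v^\top\theta]\le\Delta+\|v\|_2^2/2 .$$

Taking $v=\bar\theta$ yields $\|\bar\theta\|_2^2\le2\Delta$. The expectation of $\Delta$ is the mutual information between $\theta$ and the data, so

$$\mathbb E\Delta\le\mathbb E\,\mathrm{KL}(\mathbb P_f\|\mathbb P_0)\le\mathbb E\|\theta\|_2^2/4 .$$

Thus $\mathbb E\|\bar\theta\|_2^2\le\mathbb E\|\theta\|_2^2/2$. The Bayes risk for $f$ equals $(\mathbb E\|\theta\|_2^2-\mathbb E\|\bar\theta\|_2^2)/2$, and the claim follows. □

**Proof of Lemma 4.1.** The dual of the program in (4.1) is

$$\inf\Big\{\sum_jr_j\gamma_j+\mathrm{tr}(B):\ \gamma\ge0,\ B\succeq0,\ Z^\top(I-B)Z\preceq\Gamma\Big\}.$$

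It is strictly feasible (take $B=2I$ and $\gamma_j=1$) and bounded below. So the two values agree, and the maximum is attained. Increasing $\gamma$ preserves feasibility, so we may restrict to $\gamma_j>0$.

Fix such a $\gamma$, and take a singular value decomposition $Z\Gamma^{-1/2}=\sum_i\sqrt{\kappa_i}\,u_iv_i^\top$. Testing the constraint at $\Gamma^{-1/2}v_i$ gives $\kappa_i(1-u_i^\top Bu_i)\le1$. Hence $\mathrm{tr}(B)\ge H(K(\gamma))$. Equality holds for the feasible matrix

$$B=\sum_{\kappa_i>1}(1-1/\kappa_i)u_iu_i^\top .$$

This proves (4.1). It also exhibits $H(K(\gamma))$ as the partial minimum of a linear function over a convex set of pairs $(\gamma,B)$, which gives convexity. □

**Proof of Lemma 4.2.** For each value of $J$, choose arbitrary numbers $\gamma^J_j>0$, $j\in J$. Define

$$K^J:=\sum_{j\in J}K_j/\gamma_j^J,\qquad\bar\gamma_j:=\mathbb E\big[\gamma_j^J\,1\{j\in J\}\big]>0,\qquad c:=3/q .$$

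Let $J':=\{j\in J:\gamma_j^J\le c\bar\gamma_j\}$. By Markov's inequality, $\mathbb P(j\in J')\ge q-1/c=2/c$. Put

$$K:=\sum_{j=1}^p\frac{K_j}{c\bar\gamma_j},\qquad K':=\sum_{j\in J'}\frac{K_j}{c\bar\gamma_j}.$$

The matrix $K$ is not random, and

$$K'\preceq K,\qquad K'\preceq K^J,\qquad\mathbb EK'\succeq(2/c)K .$$

Let $\kappa_1,\dots,\kappa_N$ be the eigenvalues of $K$ that exceed $c$, with orthonormal eigenvectors $u_i$. Let $V$ have the columns $u_i/\sqrt{\kappa_i}$. Then $V^\top KV=I$ and $V^\top V\preceq I/c$. The eigenvalues $\eta_1\ge\dots\ge\eta_N$ of $V^\top K'V$ therefore satisfy

$$0\le\eta_i\le1,\qquad\mathbb E\sum_i\eta_i\ge2N/c .$$

Since $V^\top V\preceq I/c$ and $K'\preceq K^J$, the $i$th largest eigenvalue of $K^J$ is at least $c\eta_i$. For $1/c<\eta\le1$, we have

$$1-\frac1{c\eta}=\frac{\eta-1/c}{\eta}\ge\eta-\frac1c .$$

It follows that $H(K^J)\ge\sum_i(\eta_i-1/c)$, and so

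$$\mathbb EH(K^J)\ge N/c .$$

Now use $\gamma_j=c^2\bar\gamma_j$ in the definition of $D(r)$. Then $K(\gamma)=K/c$ and $H(K/c)\le N$. As $c\ge1$,

$$D(r)\le c^2\sum_jr_j\bar\gamma_j+N\le c^2\,\mathbb E\Big\{\sum_{j\in J}r_j\gamma_j^J+H(K^J)\Big\}.$$

Take the infimum over $\gamma^J$ for each of the finitely many values of $J$. □

**Proof of Lemma 4.3.** Replacing $\mathbf X_j$ by $\sqrt{r_j}\,\mathbf X_j$ and $r_j$ by 1 changes neither $\mathbf X\mathcal B(r)$ nor $D(r)$. So assume $r_j=1$ for all $j$. For each index set $J$, let $Q_J$ attain the maximum in (4.1) for $D(J)$. Its rows and columns outside the groups in $J$ vanish, and so do those of $Q_J^{1/2}$.

Let $N:=6pT$, and let $\xi_1,\dots,\xi_N$ be independent and uniform on $\{-1,1\}^{pT}$. Start from $b^0=0$, and for $l=0,\dots,N-1$ put

$$J_l:=\{j:\ \|b^l_j\|_2<1\},\qquad b^{l+1}:=b^l+N^{-1/2}Q_{J_l}^{1/2}\xi_{l+1}.$$

Define $\beta_j:=W^{-1}b_j^N/\sqrt2$, so that $\theta=Zb^N$.

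*The constraints.* Group $j$ moves only when $\|b_j^l\|_2<1$. The squared length of its step is at most

$$\mathrm{tr}\big((Q_{J_l})_{jj}\big)\,\|\xi_{l+1}\|_2^2/N\le1/6 .$$

Hence $\|b_j^N\|_2\le1+6^{-1/2}<\sqrt2$, and $\beta\in\mathcal B(r)$.

*The exponential moments.* Given the past, the inequality $\cosh y\le\exp[y^2/2]$ bounds the expectation of $\exp[v^\top Z(b^{l+1}-b^l)]$ by

$$\exp\big[v^\top ZQ_{J_l}Z^\top v/(2N)\big]\le\exp\big[\|v\|_2^2/(2N)\big].$$

Iterating shows that $\theta$ is sub-Gaussian.

*The second moment.* Martingale increments are orthogonal, so $\mathbb E\|b_j^l\|_2^2\le l/N$. Markov's inequality gives $\mathbb P(j\in J_l)\ge1-l/N$. By orthogonality again and Lemma 4.2,

$$\mathbb E\|\theta\|_2^2=\frac1N\sum_{l=0}^{N-1}\mathbb ED(J_l)\ge\frac{D(r)}{9N}\sum_{l=0}^{N-1}\Big(1-\frac lN\Big)^2\ge\frac{D(r)}{27}.\qquad\square$$

**Proof of Theorem 5.1.** For each $r\in\mathcal C$, apply Lemma 3.2 to the experiment $\mathbb P_f=\mathcal N(f,I)$ and the prior of Lemma 4.3. This gives $n\mathcal M(\mathcal B(\mathcal C))\ge D(r)/108$.

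The function $\sum_jr_j\gamma_j+H(K(\gamma))$ is affine in $r$, and continuous and convex in $\gamma$. Since $\mathcal C$ is compact and convex, the minimax theorem yields

$$\inf_\gamma\max_{r\in\mathcal C}\Big\{\sum_jr_j\gamma_j+H(K(\gamma))\Big\}=D(\mathcal C).$$

The upper bounds now follow from Lemma 3.1. □

**Proof of Lemma 5.2.** Take a $1/2$-net of the unit sphere in $\mathbb R^k$ with at most $5^k$ points. Close it under sign changes and cyclic shifts of the coordinates. Let the resulting $p\le k10^k$ points be the rows of $V$. Then

$$V^\top V=(p/k)I,\qquad\|Vz\|_\infty\ge\|z\|_2/2 .$$

Take $\mathbf X=\Pi/\sigma$, where $\Pi$ projects on the orthogonal complement of the range of $V$.

For least squares over the cube, write $\hat\beta-\beta^0=Vz+e$ with $e=\Pi(\hat\beta-\beta^0)$. Projection on a convex set is a contraction, so $\|e\|_2\le\sigma\|\epsilon\|_2$. Also $\|Vz\|_\infty\le2+\|e\|_2$. Therefore

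$$\|\hat\beta-\beta^0\|_2^2\le4(p/k)(2+\|e\|_2)^2+\|e\|_2^2,$$

and the risk is at most $17p/k$ for small $\sigma$.

A linear estimator $A\mathbf Y$ has bias $-B\beta^0$, where $B=I-A\mathbf X$ satisfies $BV=V$. Let $\beta^0=\mathrm{sign}(Vg)$ with $g\sim\mathcal N(0,I)$. Then $\beta^0-\sqrt{2/\pi}\,Vg$ is uncorrelated with $g$. So

$$\mathbb E\|B\beta^0\|_2^2\ge(2/\pi)\,\mathbb E\|Vg\|_2^2=2p/\pi .\qquad\square$$

**Proof of Theorem 5.3.** The law of the data depends on $\beta^0$ only through $f=\sqrt n\,\Sigma^{1/2}\beta^0$, and $\mathrm{KL}(\mathbb P_f\|\mathbb P_0)=\|f\|_2^2/2$. Lemmas 3.2 and 4.3 give the lower bound.

For the upper bound, keep only the groups in $S$, and put $s=|S|$. Given $\gamma$, let $\gamma_j':=\gamma_j+8L^2s\log n$. Let $\kappa_1,\dots,\kappa_k$ be the eigenvalues above 2 of $K(\gamma')$, and let $v_i$ be the corresponding right singular vectors of $Z\Gamma'^{-1/2}$. The functions

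$$\psi_i(x):=\sqrt{n/\kappa_i}\ \sum_{j\in S}v_{i,j}^\top W^{-1}x_j/\sqrt{\gamma_j'},\qquad i\le k,$$

are orthonormal under the law of $x$. They satisfy

$$\|\psi(x)\|_2^2\le\frac n2\sum_{j\in S}\frac{L^2}{\gamma_j'}\le\frac n{16\log n}.$$

In particular $k\le n$. Write $x^\top\beta^0=\psi(x)^\top c+e(x)$, with $e$ orthogonal to $\psi$. By Lemma 3.1,

$$n\,\mathbb Ee^2\le2\sum_j\gamma_j',\qquad k\le2H(K(\gamma')) \le 2H(K(\gamma)).$$

By the matrix Chernoff inequality [16], the empirical Gram matrix of $\psi$ has an eigenvalue below $1/2$ with probability at most

$$k\exp\big[-n/(8\sup\|\psi\|_2^2)\big]\le1/n .$$

On that event, estimate $\beta^0$ by zero, at a loss of at most $L^2s^2$. Otherwise use least squares on $\psi$. With $x^{(i)}$ the $i$th row of $\mathbf X$, we then have

$$\|\hat c-c\|_2\le2\Big\|\frac1n\sum_{i=1}^n\psi(x^{(i)})\{\epsilon_i+e(x^{(i)})\}\Big\|_2 .$$

The summands are independent and centered, so the right hand side has second moment at most $4k/n+\mathbb Ee^2$. The total risk is at most

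$$2\,\mathbb Ee^2+\frac{4k+L^2s^2}{n}\le\frac{8\{\sum_j\gamma_j+H(K(\gamma))\}+34L^2s^2\log n}{n}.$$

Take the infimum over $\gamma$. □

**Proof of Theorem 6.1.** By Lemma 3.1, each $S\ne\emptyset$ has an orthogonal projection $P_S$ with

$$\mathbb E\|P_S\mathbf Y-\mathbf X\beta^0\|_2^2\le2D(S)+1\quad\text{on }\mathcal B(S).$$

We use the following result of Leung and Barron [8]. Let $\mathbf Y\sim\mathcal N(f,I)$, and let finitely many orthogonal projections $P_S$ have prior weights $\pi_S>0$ with sum at most 1. Average the $P_S\mathbf Y$ with weights proportional to

$$\pi_S\exp\big[-\{\|\mathbf Y-P_S\mathbf Y\|_2^2+2\,\mathrm{rank}(P_S)\}/4\big].$$

Then the average $\hat f$ satisfies

$$\mathbb E\|\hat f-f\|_2^2\le\min_S\big\{\mathbb E\|P_S\mathbf Y-f\|_2^2+4\log(1/\pi_S)\big\}.$$

Take $\pi_S=e^{-|S|}/\binom p{|S|}$, for which $\log(1/\pi_S)\le2|S|\log(ep/|S|)$. This gives the first inequality. The second follows from Theorem 5.1. □

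**Proof of Theorem 6.2.** Denote the two penalty terms in (1.1) by $\mathrm{pen}_1$ and $\mathrm{pen}_2$, and their sum by $\mathrm{pen}$. Let $V_j:=\mathbf X_j^\top\epsilon/\sqrt n\sim\mathcal N(0,I)$ and $y:=x+\log(2p)$. By Gaussian concentration and (2.1), with probability at least $1-e^{-x}$ we have for all $j$

$$\Big(\sum_{u\le2t}V_{j,u}^2\Big)^{1/2}\le\sqrt{2t}+\sqrt{2y},\qquad\Big(\sum_{2t<u\le(s+1)t}a_uV_{j,u}^2\Big)^{1/2}\le t+\sqrt{2ty}.$$

On this event, Cauchy–Schwarz gives $2|\epsilon^\top\mathbf X\beta|/n\le\mathrm{pen}(\beta)/4$ for every $\beta$ that vanishes at $u>(s+1)t$.

Let $\bar\beta$ be $\beta^0$ with these coordinates set to zero. By (2.1) and the triangle inequality,

$$\Delta^2:=\|\mathbf X(\bar\beta-\beta^0)\|_2^2/n\le st/n\le\lambda^2s/128 .$$

As $\mu\le2.7\lambda$, we have $2\,\mathrm{pen}_2(\bar\beta)+\Delta^2\le6\lambda^2s$. Put $\delta:=\hat\beta-\bar\beta$ and $E:=\|\mathbf X(\hat\beta-\beta^0)\|_2^2/n$. Comparing the criterion at $\hat\beta$ and $\bar\beta$ gives

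$$E+\mathrm{pen}(\hat\beta)\le\Delta^2+\mathrm{pen}(\delta)/4+\mathrm{pen}(\bar\beta).$$

By the triangle inequality,

$$E+\tfrac34\mathrm{pen}_1(\delta_{S^c})+\tfrac34\mathrm{pen}_2(\delta)\le\tfrac54\mathrm{pen}_1(\delta_S)+6\lambda^2s .$$

*Case i).* If $\mathrm{pen}_1(\delta_S)\le6\lambda^2s$, then $E\le14\lambda^2s$.

*Case ii).* Otherwise, the right hand side is at most $\frac94\mathrm{pen}_1(\delta_S)$, so $\delta$ satisfies (6.1). With $h:=\frac94\lambda\sqrt s/\phi(S)$, compatibility gives $E\le h(\sqrt E+\Delta)$. Hence

$$E\le2h^2+\Delta^2\le11\lambda^2s/\phi^2(S).\qquad\square$$

**Proof of Theorem 7.1.** The upper bound follows from Lemma 2.1 and Theorem 6.1. For the lower bound, put $t=\tau(s)$.

*Step 1. The design.* We construct $U_j:=\mathbf X_j/\sqrt n$, with columns $U_{j,u}$. Call an index $u\le T$ *low* if $u\le2t$, *middle* if $2t<u\le(s+2)t$, and *high* otherwise. Write $\mathbb R^n=\mathbb R^{n_1}\oplus\mathbb R^{st}$, where $n_1\ge n/2$.

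The low columns will lie in $\mathbb R^{n_1}$. The singular values of a standard Gaussian $(n_1\times k)$-matrix are within $\sqrt k+z$ of $\sqrt{n_1}$, with probability at least $1-2e^{-z^2/2}$ (see [2]). Take independent Gaussian blocks $G_j$ of width $\min(2t,T)$. For $C$ large, a union bound gives a realization in which any $400s$ or fewer blocks together have singular values in $\sqrt{n_1}\,[0.9,1.1]$. Use $G_j(G_j^\top G_j)^{-1/2}$ as the low columns of $U_j$. Then

$$\text{the low columns of any }400s\text{ or fewer groups have singular values in }[0.8,1.25].\tag{9.1}$$

For middle $u$, let $U_{j,u}$ be the standard basis vector of $\mathbb R^{st}$ with index $u+jt$ modulo $st$. These columns are orthonormal within each group. Choose the high columns so that $U_j^\top U_j=I$, which is possible as $T\le n$.

*Step 2. Compatibility.* Let $1\le|S|\le s$, let $\beta$ satisfy (6.1), and put $A:=\sum_{j\in S}\|\beta_j\|_2$. Then

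$$\sum_j\|\beta_j\|_2\le4A,\qquad\sum_j\|W\beta_j\|_2\le0.1A\sqrt{n/t}.$$

By (2.1),

$$\sum_j\|\beta_j-\beta_j^{\rm low}\|_2\le0.1A,\qquad\sum_j\|\beta_j^{\rm high}\|_2\le0.1A/\sqrt s .$$

Sort the groups by decreasing $\|\beta_j^{\rm low}\|_2$, and divide them into batches of $400s$. The restriction of $\beta^{\rm low}$ to the first batch has norm at least $0.9A/\sqrt{|S|}$. The norm on each later batch is at most the sum of the group norms in the preceding batch, divided by $\sqrt{400s}$. So these norms add up to at most $0.2A/\sqrt s$.

Projecting on $\mathbb R^{n_1}$ removes the middle columns. By (9.1),

$$\frac{\|\mathbf X\beta\|_2}{\sqrt n}\ge\frac{0.72A}{\sqrt{|S|}}-\frac{0.25A}{\sqrt s}-\frac{0.1A}{\sqrt s}\ge\frac A{3\sqrt{|S|}}.$$

*Step 3. The joint truncation level.* Let $S=\{1,\dots,s\}$ and

$$\bar a:=\frac1t\sum_{3t<u\le(s+3)t}a_u .$$

If $t\ge2$, the minimality of $t$ gives

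$$t^2/4\le(t-1)^2<\sum_{t\le u\le(s+1)(t-1)}a_u\le3ta_t+t\bar a .$$

So $\max(a_t,\bar a)\ge t/16$. This also holds for $t=1$, because $a_1\ge1$.

*Case i): $a_t\ge t/16$.* Let $G$ consist of the $st$ columns $U_{j,u}$ with $j\in S$ and $u\le t$. Let $\Lambda$ be diagonal, with the corresponding entries $\sqrt{a_u}$. On these coordinates take

$$Q=\Lambda^{-1}(G^\top G)^{-1}\Lambda^{-1}/25,$$

and let $Q$ vanish elsewhere. Then $25\,ZQZ^\top$ is a projection of rank $st$. By (9.1), $\mathrm{tr}(Q_{jj})\le t/(25\cdot0.64\,a_t)\le1$. Lemma 4.1 gives $D(S)\ge st/25$.

*Case ii): $\bar a\ge t/16$.* Let $F_j$ consist of the middle columns of $Z_j$, viewed in $\mathbb R^{st}$. Put $F=(F_1,\dots,F_s)$ and $K=FF^\top$. The matrix $K$ is diagonal. Its $i$th entry is the sum of the $a_u$ with $2t<u\le(s+2)t$ and $u\equiv i$ modulo $t$. This sum is at least $\sum_{k=3}^{s+2}a_{kt}\ge\bar a$.

On the middle coordinates of $S$ take $Q=F^\top K^{-2}F/16$, and let $Q$ vanish elsewhere. Then $16\,ZQZ^\top$ is the projection on $\mathbb R^{st}$. The cyclic shift by $t$ commutes with $K$ and permutes the $F_j$ cyclically. So the traces of the $Q_{jj}$, $j\in S$, are equal, and

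$$\mathrm{tr}(Q_{jj})=\frac{\mathrm{tr}(K^{-1})}{16s}\le\frac t{16\bar a}\le1 .$$

Lemma 4.1 gives $D(S)\ge st/16$.

In both cases, Theorem 5.1 yields $n\mathcal M(\mathcal B_s)\ge st/2700$.

*Step 4. The logarithmic term.* Let $k:=\lfloor p/s\rfloor$. If $k<16$, then $\log(ep/s)\le4t$, and Step 3 suffices. Otherwise take $s$ disjoint sets of $k$ groups, and draw $j_i$ uniformly from the $i$th set, independently. Let

$$f=\rho\sum_{i=1}^sU_{j_i,1},\qquad\rho^2=\tfrac12\log k .$$

Since $\rho^2\le a_1$, we have $f\in\mathbf X\mathcal B_s$.

Given an estimator $\hat f$, let $\tilde f$ be a nearest vector of this form, with indices $\tilde j_i$. Conditionally on the other indices, the mutual information between $j_i$ and $\mathbf Y$ is at most $\rho^2/2$. Fano's inequality gives $\mathbb P(\tilde j_i\ne j_i)\ge1/2$. By (9.1),

$$\mathbb E\|\hat f-f\|_2^2\ge\tfrac14\mathbb E\|\tilde f-f\|_2^2\ge\tfrac14\cdot0.64\cdot2\rho^2\cdot\tfrac s2=0.08\,s\log k .$$

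Finally, $\log(ep/s)\le2\log k$. Together with Step 3, this proves the lower bound. □
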